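\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\uu}{\mathbf{u}}

\title{Independent Natural Policy Gradient Can Fail on Every Layered Network with an Avoidable Fork}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic congestion game, agents cross a network one edge at a time while observing one another. These games were proposed as examples of Markov Potential Games (MPGs), where Independent Natural Policy Gradient (INPG) is known to converge. We ask on which layered networks INPG does converge, and give a complete answer for three or more agents. If every vertex with several outgoing edges lies on every route, the game is an MPG and INPG converges for small stepsizes. On every other network there are affine costs for which INPG, whatever the stepsize, keeps a constant Nash gap forever from an open set of initial policies. We also show that two agents with the same source, destination and affine costs can simulate any bimatrix game. Hence equilibrium policies are PPAD-hard to compute with two agents, and INPG can fail from almost every initial policy. We complement these results by proving convergence from symmetric initial policies on networks of width two with generic costs.
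\end{abstract}

\section{Introduction}

Independent learning is hard to analyze in general Markov games, and much of its theory concerns Markov Potential Games (MPGs). Independent policy gradient converges in this class \cite{leonardos,zhangren}. Fox, McAleer, Overman and Panageas \cite{fox} proved last-iterate convergence of Independent Natural Policy Gradient (INPG) when its fixed points are isolated, and convergence rates followed \cite{zhangmei,sun}.

The running example in \cite{fox} is the \emph{stochastic congestion game}, which has since been reused as a benchmark \cite{performative}. Agents move through an acyclic network, the state lists their positions, and the cost of an edge depends on how many agents take it. If each agent ignores the positions of the others, Rosenthal's potential \cite{rosenthal} applies \cite{bertrand,zhou}. The policies of INPG, however, depend on the whole state, so agents can learn to react to one another.

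Earlier work leaves open what this does to the dynamics. Bertrand, Markey, Sadhukhan and Sankur \cite{bertrand} study essentially the same games, but ask about the complexity of pure history-dependent equilibria. Correa, de Jong, de Keijzer and Uetz \cite{correa} show that subgame perfect equilibria can be arbitrarily inefficient when agents choose whole routes in turn. Other Markov models of congestion have been treated by centralized algorithms \cite{cui} or through approximate potentials \cite{guo,etesami}.

This leads to our question: \emph{on which networks does INPG converge whatever the costs, and how badly can it behave on the others?} Milchtaich \cite{milchtaich} studied a question of the same kind for the existence of pure equilibria in static weighted games.

\paragraph{Our results.} We consider layered networks, in which all routes have the same number of edges. A \emph{fork} is a vertex with at least two outgoing edges, and it is \emph{avoidable} if some route misses it. Our first result is Theorem~\ref{thm:main}.

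\begin{theorem}[Informal]
With at least three agents, INPG with a small stepsize converges for all affine costs and all initial policies if and only if the network has no avoidable fork. These are also exactly the networks on which the game is always an MPG.
\end{theorem}

\begin{remark}[A smaller stepsize does not help]
In static congestion games, multiplicative weights can be chaotic when the stepsize is large \cite{ppp}. Our examples fail for every stepsize, with costs and a Nash gap that do not depend on it.
\end{remark}

Our second result, Theorem~\ref{thm:universal} with its corollaries, shows that on general networks the games are as complex as arbitrary two-player games.

\begin{theorem}[Informal]
Every bimatrix game is simulated by a stochastic congestion game of polynomial size with two agents and affine costs. The simulation preserves equilibria and, up to a geometrically vanishing error in the costs, the INPG update. Equilibrium policies are therefore PPAD-hard to compute, and there is a game in which INPG fails for every stepsize and almost every initial policy.
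\end{theorem}

If the same agents chose their routes in advance, an equilibrium could be found in polynomial time \cite{fpt}. Even with many agents and different destinations, the static problem is only CLS-complete \cite{apy}. Bimatrix games have been embedded in two-agent routing before, by Klimm and Warode \cite{klimm}, using splittable flow and agent-specific costs. Our agents are identical and unsplittable.

Finally, Theorem~\ref{thm:anonymous} restores convergence on networks with at most two vertices per layer, for generic costs and symmetric initial policies such as the uniform one.

\paragraph{Technical Overview.} At a fork, agents can learn who has the right to the cheap edge. If the fork is avoidable, they learn this separately for each set of agents that may arrive, and the resulting priorities can be cyclic. The decision whether to approach the fork then resembles the three-player game of Jordan \cite{jordan,gh}. We trap the iterates using two convex functions of the logits, and convexity lets one argument cover all stepsizes. For the simulation, the obstacle is that a shared edge charges both agents equally. We place the matrix entries on private edges, where each agent pays for a guess of the other's action. Correct guesses are enforced by Schelling's principle that the last agent able to avoid a collision must give way \cite{schelling}.

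\section{Preliminaries}

\paragraph{Networks.} A \emph{network} $G$ is a finite directed acyclic graph, possibly with parallel edges, with a source $s$ and a destination $t$. A \emph{route} is an $s$--$t$ path. Throughout, every vertex lies on a route and every route has $H$ edges. \emph{Layer} $h$ is the set of vertices at distance $h$ from $s$. Thus a fork is avoidable exactly when it is not alone in its layer.

\paragraph{Stochastic Congestion Games.} There are $n$ agents. A state $\sigma=(\sigma_1,\dots,\sigma_n)$ lists their positions, all in one layer, and play starts at $\mathbf s=(s,\dots,s)$. In each round the agents simultaneously choose outgoing edges and move along them. If $l$ agents choose $e$, each of them pays
\[
c_e(l)=\alpha_e(l-1)+\beta_e,\qquad \alpha_e,\beta_e\ge0 .
\]
Adding one constant to all edge costs has no strategic effect, so this is the usual class of affine costs. We write $C=H\max\{1,\max_e c_e(n)\}$, which bounds the total cost of an agent.

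\paragraph{Policies and Value Functions.} A policy $\pi$ gives each agent $i$ a distribution $\pi_i(\cdot|\sigma)$ on the edges leaving $\sigma_i$. It is \emph{interior} if all these probabilities are positive. Let $V_i^\pi(\sigma)$ be the expected total cost of $i$ from $\sigma$. Let $Q_i^\pi(\sigma,e)$ be that cost if she first takes $e$ and all other choices follow $\pi$.

\begin{definition}[Equilibrium Policy]
The \emph{Nash gap} of $\pi$ at $\sigma$ is
\[
\Gap(\pi,\sigma)=\max_i\max_{\pi_i'}\big[V_i^\pi(\sigma)-V_i^{(\pi_i',\pi_{-i})}(\sigma)\big].
\]
We call $\pi$ an \emph{$\epsilon$-equilibrium policy} if its gap is at most $\epsilon$ at every state, and an \emph{equilibrium policy} if this holds with $\epsilon=0$.
\end{definition}

The \emph{regret} of $i$ at $\sigma$ is $\reg_i^\pi(\sigma)=V_i^\pi(\sigma)-\min_eQ_i^\pi(\sigma,e)$. Deviating at $\sigma$ alone gives
\begin{equation}\label{eq:gap}
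\Gap(\pi,\sigma)\ge\reg_i^\pi(\sigma),\qquad
\Gap(\pi,\mathbf s)\ge{\Pr}^\pi[\text{play visits }\sigma]\cdot\reg_i^\pi(\sigma).
\end{equation}
Conversely, if all regrets vanish, backward induction shows that $\pi$ is an equilibrium policy.

\begin{definition}[Markov Potential Game \cite{leonardos,fox}]
The game is an \emph{MPG} if there is a function $\Phi^\pi(\sigma)$ such that, for all $i$ and $\sigma$, any change of $\pi_i$ alone changes $\Phi^\pi(\sigma)$ and $V_i^\pi(\sigma)$ by the same amount.
\end{definition}

\begin{example}[The six-vertex network]\label{ex:six}
The experiments of \cite{fox} use layers of sizes $1,2,2,1$, with all edges between consecutive layers. Both vertices of layer $1$ are avoidable forks. By Lemma~\ref{lem:notmpg}, some costs on this network do not give an MPG, contrary to Example~1 of \cite{fox}. The calculation there treats the loads due to the other agents as independent of $\pi_i$, which fails when they react to the position of $i$. This does not contradict the convergence theorem of \cite{fox}, which assumes an MPG.
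\end{example}

\subsection{Natural Policy Gradient}

With the softmax parametrization and exact values, INPG is the following multiplicative weights update at every state \cite{agarwal,fox}:
\begin{equation}\label{eq:inpg}\tag{INPG}
\pi_i^{(k+1)}(e|\sigma)\ \propto\ \pi_i^{(k)}(e|\sigma)\exp\big(-\eta\,Q_i^{(k)}(\sigma,e)\big).
\end{equation}
Here $Q^{(k)}=Q^{\pi^{(k)}}$, the horizon factor is absorbed in the stepsize $\eta>0$, and \emph{initial policies are always interior}. The iterates at a state do not depend on the policies in earlier layers.

\begin{remark}[Limits are equilibria]\label{rem:limits}
One step multiplies $\pi_i(e|\sigma)/\pi_i(e'|\sigma)$ by $e^{-\eta d_k}$, where $d_k=Q_i^{(k)}(\sigma,e)-Q_i^{(k)}(\sigma,e')$. If $\liminf_k d_k>0$, then $\pi_i^{(k)}(e|\sigma)\to0$ geometrically. Hence, if the iterates converge, their limit has no regret and is an equilibrium policy.
\end{remark}

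\section{Convergence results}

Our main theorem characterizes the networks on which INPG always converges.

\begin{theorem}\label{thm:main}
Let $G$ be a network and let $n\ge3$. The following are equivalent.
\begin{enumerate}
\item[(a)] $G$ has no avoidable fork.
\item[(b)] For all affine costs, the game is an MPG.
\item[(c)] For all affine costs and all small enough $\eta$, INPG converges to an equilibrium policy from every initial policy.
\end{enumerate}
Moreover, if $G$ has an avoidable fork, there are costs with $\alpha_e,\beta_e\in\{0,\dots,4\}$ such that the following holds. For every $\eta_0>0$ there is a nonempty open set of initial policies from which INPG, with any stepsize $\eta\le\eta_0$, satisfies
\[
\Gap(\pi^{(k)},\mathbf s)\ge\tfrac16\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\subsection{Networks without avoidable forks}

We need a fact about one-shot games. It is a version of known convergence results \cite{kpt,ppp,fox} that does not assume isolated fixed points. The proof uses standard tools and is given in the appendix.

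\begin{proposition}[One-shot games]\label{prop:mwu}
Consider a finite $n$-agent game with costs in $[0,C]$ and an exact potential $\varphi$, extended multilinearly. Let $T$ be the multiplicative weights map with stepsize $\eta\le1/(nC)$. Then $\varphi(Tx)<\varphi(x)$ for every mixed profile $x$ with $Tx\ne x$, and every orbit of $T$ converges.
\end{proposition}

\begin{lemma}[Decoupling]\label{lem:decouple}
If $G$ has no avoidable fork, the game is an MPG, and INPG converges to an equilibrium policy whenever $\eta\le1/(nC)$.
\end{lemma}

\begin{proof}
Choices are made only at the states $\uu=(u,\dots,u)$ with $u$ a fork. Each edge leaving $u$ determines a path to the next fork, or to $t$. These paths define a static congestion game $\Gamma_u$, which has an exact potential $\varphi_u$ \cite{rosenthal}. Up to a term independent of $\pi$, the value $V_i^\pi(\sigma)$ is the sum of the expected costs of $i$ in the games $\Gamma_u$, over the forks $u$ in the layer of $\sigma$ or later. So the sum of $\varphi_u(\pi(\cdot|\uu))$ over those forks is a potential.

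Also, $Q_i^\pi(\uu,e)$ is the expected cost of $e$ in $\Gamma_u$ plus a term independent of $e$. Hence INPG runs multiplicative weights in each $\Gamma_u$ separately. Proposition~\ref{prop:mwu} and Remark~\ref{rem:limits} finish the proof.
\end{proof}

\subsection{Networks with an avoidable fork}

\paragraph{The costs.} Let $v$ be an avoidable fork in the earliest layer that has one, and let $v'\neq v$ lie in the same layer. Let $u$ be the vertex of the last one-vertex layer before $v$. Every play visits $\uu=(u,\dots,u)$. The layers strictly between $u$ and $v$ contain no fork, so each edge leaving $u$ determines a path to the layer of $v$. Choose such edges $\ein$ leading to $v$ and $\eout$ leading to $v'$. Choose two edges $f_1,f_2$ leaving $v$. Assign costs as follows, with all remaining edges free.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
&\multicolumn{3}{c}{leaving $u$}&\multicolumn{3}{c}{leaving $v$}\\
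edge&$\ein$&$\eout$&others&$f_1$&$f_2$&others\\
\midrule
cost&$2(l-1)$&$3$&$4$&$3(l-1)$&$2$&$3$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Cyclic priorities.} For a set $S$ of agents, let $\sigma_S$ be the state with $S$ at $v$ and everyone else at $v'$. Give each nonempty $S$ an \emph{owner}:
\[
o(\{1,2\})=2,\quad o(\{2,3\})=3,\quad o(\{3,1\})=1,\quad o(S)=\min S\ \text{ otherwise}.
\]
At $\sigma_S$, the \emph{priority rule} prescribes $f_1$ to the owner and $f_2$ to the rest of $S$. Under this rule, if $S$ is the set of agents who take $\ein$, the saving of $i\in S$ compared with $\eout$ is
\[
\gamma_i(S)=3-2(|S|-1)-2\cdot\mathbf 1[i\ne o(S)].
\]
It equals $3$ for a lone agent. In a pair it is $1$ for the owner and $-1$ for the other agent. In a triple it is $-1$ for the owner and $-3$ for the others.

\begin{lemma}[No potential]\label{lem:notmpg}
With these costs the game is not an MPG.
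\end{lemma}

\begin{proof}
Fix the priority rule, and let every agent take $\ein$ or $\eout$ at $\uu$. Let the set taking $\ein$ run through $\emptyset,\{1\},\{1,2\},\{2\},\emptyset$. Each step is a unilateral change of policy, and the deviator's value at $\uu$ changes by $-3,-1,-1,+3$ in turn. In an MPG these numbers would sum to zero.
\end{proof}

For $p\in[0,1]^3$, let $X\subseteq\{1,2,3\}$ contain each $i$ independently with probability $p_i$. Put $P_j=\Pr[|X|=j]$ and $g_i(p)=\mathbb E\,\gamma_i(X\cup\{i\})$. The set $X\cup\{i\}$ is independent of the event $i\in X$, and each of the three agents owns exactly one of her two pairs. Therefore
\begin{align}
\sum_{i\le 3} p_ig_i&=\mathbb E\sum_{i\in X}\gamma_i(X)=3P_1-7P_3,\label{eq:in}\\
-\sum_{i\le3}(1-p_i)g_i&=-\mathbb E\sum_{i\le 3,\ i\notin X}\gamma_i(X\cup\{i\})\ge P_2-9P_0.\label{eq:out}
\end{align}

\paragraph{The trap.} For an interior policy and $i\le3$, set
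\[
z_i=\log\frac{\pi_i(\ein|\uu)}{\pi_i(\eout|\uu)},\qquad p_i=\frac{e^{z_i}}{1+e^{z_i}}.
\]
For $0<\epsilon<1/4$, let $U_\epsilon$ be the set of interior policies with the following properties.
\begin{enumerate}
\item[(U1)] At each $\sigma_S$, each $i\in S$ gives every unprescribed edge less than $\epsilon$ times the probability of her prescribed edge.
\item[(U2)] $\pi_i(e|\uu)<\epsilon\,\pi_i(\eout|\uu)$ for all $i$ and all $e\ne\eout$, except when $i\le3$ and $e=\ein$.
\item[(U3)] $P_0<\epsilon$ and $P_3<\epsilon$.
\end{enumerate}
This set is open. It is nonempty, since we may take $p_1$ near $1$ and $p_2$ near $0$. Below, the constants in $O(\cdot)$ depend only on $G$ and $n$. By (U1) and (U2), every $\pi\in U_\epsilon$ satisfies
\begin{equation}\label{eq:drift}
Q_i^\pi(\uu,\eout)-Q_i^\pi(\uu,\ein)=g_i(p)+O(\epsilon)\qquad(i\le3).
\end{equation}

\begin{lemma}[$U_\epsilon$ is invariant]\label{lem:trap}
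Given $\eta_0$, for all small enough $\epsilon$, an INPG step with any $\eta\le\eta_0$ maps $U_\epsilon$ into itself.
\end{lemma}

\begin{proof}
Suppose that the other agents follow the priority rule at $\sigma_S$. The owner pays $0$ on $f_1$ and at least $2$ elsewhere. Any other member of $S$ pays $2$ on $f_2$ and $3$ elsewhere. On $U_\epsilon$ the prescribed edge is thus best by a margin of at least $1-O(\epsilon)$, so the ratios in (U1) decrease.

At $\uu$, the edge $\eout$ has $Q$-value $3$, and every edge other than $\ein,\eout$ has $Q$-value at least $4$. By (U2) and (U3), an agent $i\ge4$ who takes $\ein$ is joined by one of the agents $1,2,3$ with probability $1-O(\epsilon)$. In that case she is not the owner. So $Q_i^\pi(\uu,\ein)\ge4-O(\epsilon)$, and the ratios in (U2) decrease.

It remains to check (U3). Mark updated quantities by $+$. By \eqref{eq:drift},
\[
z_i^+=z_i+\eta\,(g_i+O(\epsilon)),
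\]
so $|z_i^+-z_i|\le4\eta_0$ for small $\epsilon$. The functions
\[
-\log P_0=\sum_i\log(1+e^{z_i}),\qquad -\log P_3=\sum_i\log(1+e^{-z_i})
\]
are convex in $z$, with partial derivatives $p_i$ and $-(1-p_i)$ respectively. Each therefore changes by at most $12\eta_0$. Convexity, \eqref{eq:in}, \eqref{eq:out} and (U3) also give
\begin{equation}\label{eq:convex}
\log\frac{P_0}{P_0^+}\ge\eta\,(3P_1-O(\epsilon)),\qquad
\log\frac{P_3}{P_3^+}\ge\eta\,(P_2-O(\epsilon)).
\end{equation}
Since $P_1/P_0=\sum_ie^{z_i}$ and $P_2/P_0=\sum_{i<j}e^{z_i+z_j}$, we have $P_1^2\ge P_0P_2$. Replacing $z$ by $-z$ gives $P_2^2\ge P_3P_1$. By (U3), one of $P_1,P_2$ exceeds $1/4$. In either case,
\[
P_1\ge\tfrac14\sqrt{P_0},\qquad P_2\ge\tfrac14\sqrt{P_3}.
\]
If $P_0<e^{-12\eta_0}\epsilon$, then $P_0^+<\epsilon$ by the bound on one step. Otherwise $P_1\ge\frac14e^{-6\eta_0}\sqrt\epsilon$. For small $\epsilon$ this dominates the error in \eqref{eq:convex}, and so $P_0^+\le P_0<\epsilon$. The same two cases, with $P_3,P_2$ in place of $P_0,P_1$, give $P_3^+<\epsilon$.
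\end{proof}

\begin{lemma}[$U_\epsilon$ is far from equilibrium]\label{lem:far}
For small enough $\epsilon$, every $\pi\in U_\epsilon$ has $\Gap(\pi,\mathbf s)\ge1/6$.
\end{lemma}

\begin{proof}
Let $R(p)=\max_{i\le3}\max\{(1-p_i)g_i,\,-p_ig_i\}$. Play always visits $\uu$, so \eqref{eq:gap}, \eqref{eq:drift} and (U2) give $\Gap(\pi,\mathbf s)\ge R(p)-O(\epsilon)$. By continuity and compactness, it suffices to prove $R\ge1/5$ when $P_0=P_3=0$.

In that case some agent $i$ has $p_i=1$ and another agent $j$ has $p_j=0$. Let $r$ be the third agent and put $q=p_r$. If $r$ owns $\{i,r\}$, then $g_r=1$ and $g_i=3-4q$, so $R\ge\max\{1-q,4q-3\}\ge1/5$. Otherwise $i$ owns $\{i,r\}$, and hence $j$ owns $\{i,j\}$. Then $g_r=-1$ and $g_j\ge1-4q$, so $R\ge\max\{q,1-4q\}\ge1/5$.
\end{proof}

Theorem~\ref{thm:main} now follows: Lemma~\ref{lem:decouple} covers the networks that satisfy (a), and Lemmas~\ref{lem:notmpg}, \ref{lem:trap} and \ref{lem:far} cover the rest.

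\begin{remark}[Robustness]\label{rem:robust}
Changing every cost coefficient by at most $\epsilon$ changes all $Q$-values by $O(\epsilon)$, which the last two proofs absorb. So, for a given $\eta_0$, the failure occurs on an open set of costs, including strictly increasing ones.
\end{remark}

\subsection{Symmetric initial policies}

The trap gives different agents different priorities. On narrow networks with generic costs, such asymmetry is necessary. Call a policy \emph{anonymous} if $\pi_i(\cdot|\sigma)$ depends only on the vertex $\sigma_i$ and on the number of agents at each vertex. The uniform policy is anonymous.

\begin{theorem}\label{thm:anonymous}
Suppose that every layer has at most two vertices, and fix $n$ and the slopes $\alpha_e$. For almost every choice of $(\beta_e)$, INPG with any $\eta\le1/(nC)$ converges to an equilibrium policy from every anonymous initial policy.
\end{theorem}

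\begin{proof}
By symmetry, INPG preserves anonymity. In a layer with at most two vertices, the number $l$ of agents at one vertex $w$ determines the number at the other. So under an anonymous policy, the value of an agent at $w$ is a function $W_w(l)$. Consider the one-shot game at a state $\sigma$, with the later policy fixed. An agent who takes an edge $e$ with head $w$ pays $c_e(l_e)+W_w(l_w)$, where $l_e$ and $l_w$ count the agents who use $e$ and who reach $w$. This is a congestion game whose resources are the edges and their heads. It has an exact potential and costs in $[0,C]$.

\emph{Finitely many fixed points.} Call an anonymous policy on the layers after $h$ a \emph{rest policy} if the update fixes it. We claim that for almost every $(\beta_e)$, every such rest policy induces a one-shot game with finitely many anonymous fixed points at each state of layer $h$.

We use backward induction. For almost every choice of the later costs, the claim for later layers leaves finitely many rest policies. Fix one, a state of layer $h$, and for each occupied vertex $w$ a support $E_w$ and an edge $e_w\in E_w$. Anonymous profiles $x$ with these supports have $d=\sum_w(|E_w|-1)$ free coordinates. If $d=0$ there is just one. Otherwise, $x$ is fixed exactly when each agent is indifferent on her support, that is,
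\[
\Psi(x)=(\beta_{e_w}-\beta_e)_{w,\ e\in E_w\setminus\{e_w\}}.
\]
Here $\Psi:\mathbb R^d\to\mathbb R^d$ is polynomial and does not involve the coefficients $\beta_e$ of edges leaving layer $h$. The right side is a surjective linear function of those coefficients, so by Sard's theorem it is almost always a regular value of $\Psi$. The solutions then form a discrete real algebraic set, which is finite. The exceptional set of costs is semialgebraic, hence measurable, and Fubini's theorem proves the claim.

\emph{Convergence.} Fix costs as in the claim. Assume inductively that the iterates converge in the layers after $h$. Their limit is a rest policy. At a state of layer $h$, let $\varphi$ and $T$ be the potential and the multiplicative weights map of the limiting one-shot game. The iterates there satisfy $x^{(k+1)}=Tx^{(k)}+o(1)$ in the compact set of anonymous profiles.

Let $\theta$ be a number that is not the potential of an anonymous fixed point. By Proposition~\ref{prop:mwu} and compactness, there is $\delta>0$ such that $\varphi(x)\ge\theta$ implies $\varphi(Tx)\ge\theta+\delta$ for anonymous $x$. So for large $k$, the sequence $\varphi(x^{(k)})$ cannot cross $\theta$ downwards. This holds for all but finitely many $\theta$, hence $\varphi(x^{(k)})$ converges. Every limit point $x$ of the iterates then has $\varphi(Tx)=\varphi(x)$, and so is fixed. It follows that $x^{(k+1)}-x^{(k)}\to0$, so the set of limit points is connected. Being finite, it is a single point. Remark~\ref{rem:limits} completes the proof.
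\end{proof}

Theorem~\ref{thm:anonymous} and Remark~\ref{rem:robust} both apply to Example~\ref{ex:six}. On that network there are games in which INPG converges from the uniform policy and fails from an open set of other policies.

\section{Universality with two agents}

Let $A,B\in[0,1]^{m\times m}$ be the cost matrices of the row and column players in a bimatrix game.

\begin{theorem}\label{thm:universal}
One can construct in polynomial time a two-agent stochastic congestion game with affine costs, $O(m^4)$ vertices and $HC=O(m^7)$, and a state $\sigma^*$ at which each agent has $m$ edges, with the following properties. Write $x=\pi_1(\cdot|\sigma^*)$ and $y=\pi_2(\cdot|\sigma^*)$.
\begin{enumerate}
\item[(i)] For every $\eta>0$ and every initial policy, INPG satisfies
\[
x_a^{(k+1)}\propto x_a^{(k)}e^{-\eta(A^{(k)}y^{(k)})_a},\qquad
y_b^{(k+1)}\propto y_b^{(k)}e^{-\eta(B^{(k)\top}x^{(k)})_b},
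\]
where $A^{(k)}\to A$ and $B^{(k)}\to B$ geometrically. These matrices depend on the initial policy only through the layers after $\sigma^*$.
\item[(ii)] If $\pi$ is an $\epsilon$-equilibrium policy with $\epsilon\le1/(8HC)$, then $(x,y)$ is a $(1+4HC)\epsilon$-Nash equilibrium of $(A,B)$. Every Nash equilibrium of $(A,B)$ is played at $\sigma^*$ by some equilibrium policy.
\end{enumerate}
\end{theorem}

\subsection{The construction}

Put $N=m(2m+1)$ and $H=3N+4$. An edge is free unless we give it a cost.

\paragraph{First layers.} Layer $1$ consists of $u$ and $v$, and $\sigma^*=(u,v)$. The edges $s\to u$ and $s\to v$ each cost $L(l-1)$, where $L=4(7mH+1)$. For $a,b\in\{1,\dots,m\}$ there are edges $u\to u_a\to u_a'$ and $v\to v_b$.

\paragraph{Highway.} The highway is a path $w_6\to w_7\to\dots\to w_H=t$ with $w_h$ in layer $h$. Each of its edges costs $7m(l-1)$. A \emph{ramp} is a path to $t$ through new vertices, one per layer, whose first edge has a constant cost. Each $w_h\ne t$ with $h\equiv1\pmod3$ has a ramp of cost $3m$, called an \emph{exit}.

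\paragraph{Lanes.} A \emph{lane with slot $j$} is a path to $w_j$ through new vertices, one per layer. Its first edge has a constant cost, its \emph{toll}. A \emph{soft} lane has a ramp of cost $6m$, called its \emph{escape}, at its vertex in layer $j-1$. A \emph{hard} lane has no ramp. For $a,b\in\{1,\dots,m\}$ we add the following lanes.
\begin{center}
\begin{tabular}{llll}
\toprule
lane&starts at&type&toll\\
\midrule
$\row(a,0)$&$u_a'$&hard&$2m$\\
$\row(a,b)$&$u_a'$&soft&$A_{ab}+2(m-b)$\\
$\col(a,b)$&$v_b$&hard&$B_{ab}+2a$\\
\bottomrule
\end{tabular}
\end{center}
They receive the slots $6,9,\dots,3N+3$ in blocks $a=1,\dots,m$. The order within block $a$ is
\[
\row(a,0),\ \row(a,1),\ \col(a,1),\ \row(a,2),\ \col(a,2),\ \dots,\ \row(a,m),\ \col(a,m).
\]
There are $O(m^2)$ lanes and ramps, each of length $O(m^2)$, and $C=HL$. This gives the size bounds in the theorem.

After the actions $a$ and $b$ are played at $\sigma^*$, agent $2$ guesses $a$ by choosing a lane $\col(a',b)$. One round later, agent $1$ either guesses $b$ by choosing a soft lane $\row(a,b')$, or challenges the first guess by choosing $\row(a,0)$. We will show that both agents learn to guess correctly.

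\subsection{Proof of the simulation}

We first isolate the states whose values are forced by backward induction.

\begin{definition}[Settled state]
The state $(t,t)$ is \emph{settled with value} $(0,0)$. Recursively, $\sigma$ is settled with value $\nu\in\mathbb R^2$ if one agent has a single edge, and the edges of the other agent $i$, the \emph{mover}, can be labeled good or bad so that:
\begin{itemize}
\item there is a good edge, and each good edge leads to a settled state whose value, plus the two agents' costs in this round, equals $\nu$;
\item each bad edge $e$ either leads to a settled state for which that sum has $i$-th coordinate at least $\nu_i+1$, or satisfies $Q_i^\pi(\sigma,e)\ge\nu_i+1$ for every $\pi$.
\end{itemize}
\end{definition}

\begin{lemma}[Settled values are learned]\label{lem:settled}
Let $\sigma$ be settled with value $\nu$. For every $\eta>0$ and every initial policy, $V^{(k)}(\sigma)\to\nu$ geometrically. If all regrets of $\pi$ in the layer of $\sigma$ and later are at most $\epsilon\le1/(8HC)$, then $\|V^\pi(\sigma)-\nu\|_\infty\le2HC\epsilon$.
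\end{lemma}

\begin{proof}
Let $\delta_h$ be the largest error $\|V^\pi(\sigma)-\nu\|_\infty$ over the settled states of layer $h$, so that $\delta_H=0$. Settled values are costs of actual plays and lie in $[0,C]^2$. If the bad edges at a settled state of layer $h$ have total probability $\rho$, the error there is at most $\delta_{h+1}+C\rho$. If $\delta_{h+1}\le1/4$, the mover's $Q$-value of each bad edge exceeds that of each good edge by at least $1/2$.

For the first claim, suppose that $\delta_{h+1}\to0$ geometrically along the iterates. By Remark~\ref{rem:limits} so does $\rho$, and hence so does $\delta_h$. For the second claim, the margin $1/2$ gives $\rho\le2\epsilon$. By induction, $\delta_h\le2(H-h)C\epsilon\le1/4$.
\end{proof}

\begin{lemma}[Who gives way]\label{lem:merge}
Suppose that the agents are in layer $4$, on lanes with slots $j<j'$. Call them the early and the late agent respectively. This state is settled. Its value, with the early agent listed first, is $(0,6m)$ if the late agent's lane is soft and $(3m,0)$ if it is hard.
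\end{lemma}

\begin{proof}
Once one agent has crossed the first edge of a ramp, the state is settled with value $(0,0)$. Indeed, the other agent can follow her lane and the highway for free, and entering a ramp is bad for her.

For $4\le h\le j'$, let $\tau_h$ be the state reached in layer $h$ if nobody takes a ramp. At $\tau_{j'}$ both agents are at $w_{j'}$, whose only outgoing edge costs each of them $7m$. At $\tau_{j'-1}$ the early agent is at $w_{j'-1}$ and has a single edge. At $\tau_h$ with $h<j'-1$, the late agent has a single edge.

Suppose that the late lane is soft. At $\tau_{j'-1}$ the escape is good, with value $(0,6m)$, and continuing is bad because it costs at least $7m$. At each earlier $\tau_h$ the early agent is the mover. Continuing is good for her, and any ramp is bad.

Suppose that the late lane is hard. At $\tau_{j'-2}$ the early agent is at $w_{j'-2}$, since $j\le j'-3$, and this vertex has an exit. Continuing costs her at least $7m$ under every policy. So the exit is good, with value $(3m,0)$. At each earlier $\tau_h$, continuing is good and so is any exit, since both give $(3m,0)$. Her escape, if she has one, is bad.
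\end{proof}

\begin{lemma}[Both guesses are correct]\label{lem:decode}
The state $(u_a,v_b)$ is settled with value
\[
(A_{ab}+5m-2b,\ B_{ab}+2a).
\]
\end{lemma}

\begin{proof}
First let agent $1$ be at $u_a'$ and agent $2$ on the hard lane $\col(a',b)$. Agent $1$ is the mover, and Lemma~\ref{lem:merge} prices her options.
\begin{itemize}
\item If $a'<a$, she is the late agent on every lane. The lane $\row(a,0)$ costs her $2m$, and each soft lane costs at least $6m$. The state is settled with value $(2m,3m)$.
\item If $a'=a$, she is the early agent on $\row(a,b')$ exactly when $b'\le b$. The choice $b'=b$ costs her $A_{ab}+5m-2b\le5m-1$. The choices $0\le b'<b$ cost at least $5m-2b+2$, and the choices $b'>b$ cost at least $6m$. The state is settled with value $(A_{ab}+5m-2b,\,0)$.
\item If $a'>a$, she is the early agent on every lane. The same comparison makes $\row(a,m)$ the only good choice. The state is settled with value $(A_{am}+3m,\,0)$.
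\end{itemize}
At $(u_a,v_b)$ the mover is agent $2$. Including its toll, $\col(a,b)$ costs her $B_{ab}+2a\le2a+1$. A lane $\col(a',b)$ costs at least $2a+2$ if $a'>a$, and at least $3m+2$ if $a'<a$. So $\col(a,b)$ is good and every other lane is bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For a policy $\pi$, put
\[
A^\pi_{ab}=V_1^\pi(u_a,v_b)-5m+2b,\qquad B^\pi_{ab}=V_2^\pi(u_a,v_b)-2a .
\]
Each correction depends only on the other agent's action. So the updates and the regrets at $\sigma^*$ are those of the bimatrix game $(A^\pi,B^\pi)$. Lemmas~\ref{lem:settled} and \ref{lem:decode} now give (i). For an $\epsilon$-equilibrium policy, they put every entry of $(A^\pi,B^\pi)$ within $2HC\epsilon$ of $(A,B)$, which gives the first part of (ii).

For the second part, build a policy by backward induction, choosing a Nash equilibrium of the one-shot game at each state. Lemma~\ref{lem:settled} with $\epsilon=0$ gives $(A^\pi,B^\pi)=(A,B)$. So any Nash equilibrium of $(A,B)$ may be chosen at $\sigma^*$.
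\end{proof}

\subsection{Consequences}

Chen, Deng and Teng \cite{cdt} proved that finding a $1/m$-Nash equilibrium of an $m\times m$ game with entries in $[0,1]$ is PPAD-hard. Theorem~\ref{thm:universal}(ii) with $\epsilon=1/(8mHC)$ therefore gives the following.

\begin{corollary}[Hardness]
Computing an $\epsilon$-equilibrium policy of a two-agent stochastic congestion game with affine costs is PPAD-hard, even for inverse-polynomial $\epsilon$ and polynomially bounded costs.
\end{corollary}

Multiplicative weights is known to drift to the boundary in matching pennies \cite{bailey}, and to expand volume in the logits \cite{cheung}. We adapt both arguments to the changing costs of Theorem~\ref{thm:universal}(i).

\begin{corollary}[Failure from almost every initial policy]
There is a two-agent stochastic congestion game with affine costs in which, for every $\eta>0$ and almost every initial policy,
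\[
\liminf_{k\to\infty}\Gap(\pi^{(k)},\mathbf s)\ge\tfrac1{24}.
\]
\end{corollary}

\begin{proof}
Take $m=2$, $A_{ab}=\mathbf 1[a=b]$ and $B_{ab}=\mathbf 1[a\ne b]$. Fix $\eta$ and the initial policy in the layers after $\sigma^*$. The logits $z=(\log\frac{x_1}{x_2},\log\frac{y_1}{y_2})$ then follow a fixed sequence of maps
\[
T_k(z)=\Big(z_1-\eta\big(\kappa_k\tanh\tfrac{z_2}2+\kappa_k'\big),\ \ z_2+\eta\big(\mu_k\tanh\tfrac{z_1}2+\mu_k'\big)\Big),
\]
where $\kappa_k,\mu_k\to1$ and $\kappa_k',\mu_k'\to0$ geometrically. Let $T$ be the limiting map. The errors $\delta_k=\sup_z\|T_kz-Tz\|$ are summable.

\emph{The logits tend to $0$ or to infinity.} The function $F(z)=\log\cosh\frac{z_1}2+\log\cosh\frac{z_2}2$ is $1$-Lipschitz and strictly convex, with bounded sublevel sets. Since $\langle\nabla F(z),Tz-z\rangle=0$, the increment $D(z)=F(Tz)-F(z)$ is positive for $z\ne0$, and $D(0)=0$. We have
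\[
F(z^{(k+1)})\ge F(z^{(k)})+D(z^{(k)})-\delta_k,
\]
so $F(z^{(k)})$ has a limit in $[0,\infty]$. If it is infinite, then $\|z^{(k)}\|\to\infty$. If it is finite, the orbit is bounded and $D(z^{(k)})\to0$, so $z^{(k)}\to0$.

\emph{Almost no orbit tends to $0$.} The Jacobian determinant of $T_k$ is
\[
1+\frac{\eta^2\kappa_k\mu_k}{4\cosh^2(z_1/2)\cosh^2(z_2/2)}.
\]
Choose $k_0$ so that $\kappa_k,\mu_k\ge1/2$ for $k\ge k_0$. For these $k$, the determinant is at least some $\Lambda>1$ on $[-1,1]^2$. Moreover, $T_k$ is injective. Indeed, if $T_kz=T_kz'$, the first coordinate shows that $z_1-z_1'$ and $z_2-z_2'$ have the same sign, and the second shows that they have opposite signs. So both vanish.

Let $Z_k$ be the compact set of points whose orbit, started at time $k$, stays in $[-1,1]^2$. Since $T_kZ_k\subseteq Z_{k+1}$, we have $\operatorname{area}(Z_{k+1})\ge\Lambda\operatorname{area}(Z_k)$ for $k\ge k_0$. These areas are at most $4$, so they are all zero. For every $k$, the determinant is analytic and tends to $1$ at infinity, so it vanishes only on a null set. Hence preimages of null sets under $T_k$ are null. An orbit that tends to $0$ has $z^{(k)}\in Z_k$ for some $k\ge k_0$, so such orbits start in a null set. By Fubini's theorem, $\|z^{(k)}\|\to\infty$ for almost every initial policy.

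\emph{The gap.} If $x_1=1$, the two regrets in $(A,B)$ are $\max\{2y_1-1,0\}$ and $1-y_1$, and one of them is at least $1/3$. By symmetry, the same holds whenever either agent plays a pure strategy. So for almost every initial policy, the larger regret at $(u,v)$ is at least $1/3-o(1)$. The same is true at $(v,u)$, where the agents exchange roles.

If the agents take different first edges with probability at least $1/4$, then one of these two states is visited with probability at least $1/8$. By \eqref{eq:gap}, the gap at $\mathbf s$ is at least $1/24-o(1)$. Otherwise agent $1$ pays at least $3L/4$ in expectation. Every later edge costs at most $7m$, so by taking the first edge that agent $2$ uses less she would pay at most $L/2+7mH$. Her gain is at least $1$.
\end{proof}

\section{Conclusion}

We determined the layered networks on which INPG always converges with three or more agents: they are those in which every fork is reached by all agents together. On general layered networks, two identical agents can simulate any bimatrix game. Convergence guarantees for stochastic congestion games therefore need a restriction on the network, the costs or the policies, and Theorem~\ref{thm:anonymous} gives one such guarantee outside the class of MPGs.

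We have not characterized the convergent networks for exactly two agents, or for anonymous initial policies. Our analysis also assumes exact $Q$-values. Sampling breaks the symmetry between agents, and it is open how likely it is to carry the uniform policy into cyclic priorities.

\appendix
\section{Proof of Proposition~\ref{prop:mwu}}

We use the square-root change of variables of Akin \cite{akin} and the following result of Absil, Mahony and Andrews \cite[Theorem~3.2]{ama}. Let $\psi:\mathbb R^d\to\mathbb R$ be analytic and let $c>0$. Suppose that a bounded sequence satisfies
\[
\psi(y^{(k)})-\psi(y^{(k+1)})\ge c\,\|\nabla\psi(y^{(k)})\|\,\|y^{(k+1)}-y^{(k)}\|
\]
for all $k$, and that $y^{(k+1)}=y^{(k)}$ whenever the left side vanishes. Then the sequence converges.

\begin{proof}
Let $q_{ie}$ be the expected cost of action $e$ for agent $i$ at $x$, and write $x^+=Tx$. Then $x^+_{ie}=x_{ie}\exp(\lambda_{ie})$, where
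\[
\lambda_{ie}=-\eta q_{ie}-\log\sum_fx_{if}\exp(-\eta q_{if}),\qquad|\lambda_{ie}|\le\eta C\le1 .
\]
Put $\Delta_i=x_i^+-x_i$ and $D_i=\langle\Delta_i,\lambda_i\rangle=-\eta\langle\Delta_i,q_i\rangle$. The number $D_i$ is the sum of the two relative entropies between $x_i$ and $x_i^+$, so $D_i\ge\|\Delta_i\|_1^2$ by Pinsker's inequality. Updating the agents one at a time gives
\[
\varphi(x^+)-\varphi(x)\le\sum_i\langle\Delta_i,q_i\rangle+C\sum_{j<i}\|\Delta_i\|_1\|\Delta_j\|_1
\le-\Big(\frac1\eta-\frac{nC}2\Big)\sum_iD_i .
\]
Let $\rho^2=\sum_{i,e}x_{ie}\lambda_{ie}^2$, which vanishes exactly when $x^+=x$. Since $\lambda(\exp\lambda-1)\ge\lambda^2/2$ for $|\lambda|\le1$, we have $\sum_iD_i\ge\rho^2/2$. Hence
\begin{equation}\label{eq:descent}
\varphi(x)-\varphi(x^+)\ge\frac{\rho^2}{4\eta},
\end{equation}
which proves the first claim.

Now write $x_{ie}=y_{ie}^2$ and define the polynomial
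\[
\psi(y)=\varphi(x)-\sum_i\langle x_i,\nabla_{x_i}\varphi(x)\rangle\,(\|y_i\|^2-1).
\]
At $y=\sqrt x$ with $x$ a mixed profile, we have $\psi(y)=\varphi(x)$ and $\partial\psi/\partial y_{ie}=2y_{ie}(q_{ie}-\langle x_i,q_i\rangle)$. The vector $\lambda_i$ differs from $-\eta q_i$ by a constant, and a variance is at most a second moment. Therefore $\|\nabla\psi(y)\|\le2\rho/\eta$. Also,
\[
\|y^+-y\|^2=\sum_{i,e}x_{ie}\big(\exp(\lambda_{ie}/2)-1\big)^2\le\rho^2 .
\]
With \eqref{eq:descent}, both hypotheses of the quoted result hold for $c=1/8$. So $y^{(k)}$ converges, and hence so does $x^{(k)}$.
\end{proof}

\end{document}
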